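# Manifold learning from projections with unknown viewing directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph Laplacians built from non-Euclidean norms have been proposed for mapping the conformation manifold of a flexible molecule. The existing theory takes 3D volumes as input. Cryo-electron microscopy supplies much less: one 2D projection of each particle, from an unknown direction. We show that, under a nondegeneracy condition satisfied by generic families, the projections suffice and the statistical rates are those for volumes.

First, we compare two images through their best matching pair of lines, in an arbitrary metric. The eigenvalues and eigenvectors of the resulting graph Laplacian converge almost surely to those of an explicit elliptic operator on the $d$-dimensional conformation manifold. No viewing direction is estimated, and the bandwidth need only satisfy $n\sigma^d\gg\log n$. Second, for bandlimited volumes on a $C^\beta$ manifold, we recover the manifold and the 3D structure of each of the $n$ particles with error $O((\log n/n)^{\beta/d})$. For the manifold this is the minimax rate even when the volumes are observed. Third, under Gaussian noise of any level $\gamma\ge1$, learning the distribution of conformations to Wasserstein accuracy $\varepsilon$ takes $(\gamma^2/\varepsilon)^{\Theta(1/\varepsilon)}$ samples, from images and from volumes alike.

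## 1 Introduction

Spectral methods for manifold learning start from samples $x_1,\dots,x_n$ of an unknown $d$-dimensional manifold $\mathcal M$. They form the affinities
$$W_{ij}=\exp\big(-\|x_i-x_j\|^2/\sigma^2\big)\tag{1}$$
and use eigenvectors of the graph Laplacian as coordinates. For the Euclidean norm, the graph Laplacian converges to the Laplace–Beltrami operator [4]. Kileel, Moscovich, Zelesko and Singer [14] found its pointwise limit for an arbitrary norm.

Their motivation was *continuous heterogeneity* in cryo-electron microscopy (cryo-EM), where $\mathcal M$ is the space of conformations of a molecule. In their simulations the $x_i$ are 3D densities, and an approximate Earthmover's distance needs far fewer samples than the Euclidean norm.

An experiment, however, never reveals $x_i$. Each particle is seen once, as a tomographic projection in an unknown pose, so (1) cannot be computed. Comparing images in place of volumes does not solve this. Two images of one conformation are usually far apart, and the images fill a set of dimension $d+3$. Can the conformation manifold be learned from the images? If so, how many extra samples do the projections and the unknown poses require?

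We show that they do not change the rates. We assume that every image has at least one one-dimensional marginal, or *line*, which stably identifies the conformation and the direction that produced it. This holds for generic families, and for rotary motors of the kind simulated in [14].

Our main result, Theorem 1, concerns a graph Laplacian whose affinities use the best match between a line of one image and a line of the other. For any metric on lines, it converges spectrally to an elliptic operator on $\mathcal M$, and the poses disappear from its eigenvectors. The bandwidth condition involves $d$ rather than $d+3$. The pose distribution may be unknown and may depend on the conformation. The family only has to be Lipschitz, so the theorem covers point masses under the exact Earthmover's distance. As a consequence, the sample size for that distance stays bounded as the resolution is refined.

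Our second contribution, in Section 5, is the recovery of the volumes. In a bandlimited model, Theorem 2 reconstructs all $n$ particles and the manifold, at the rate that is minimax for manifold estimation from the volumes themselves. This makes (1) computable from images, for any norm. Theorems 1 and 2 tolerate small adversarial noise. Theorem 3 treats Gaussian noise of arbitrary size.

### 1.1 Related work

Spectral convergence for the Euclidean norm is well understood [5, 9, 10]. Beyond [14], Xu and Singer [27] prove pointwise convergence for metrics that approximate a Riemannian distance, and Divol [8] studies the spectral stability of empirical Laplacians on metric measure spaces. In these works the points of the space, or their distances, are observed. Invariant kernels [25] can remove a group that acts on the data. This covers in-plane rotations, but out-of-plane rotations do not act on images.

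Common lines have long been used to orient the images of a rigid molecule [6, 23, 24]. Herman and Kalinowski [11] and Shatsky et al. [21] used common-line dissimilarities to sort images into finitely many classes, and our affinity follows their idea. We know of no earlier continuum limit for it.

For continuous heterogeneity, the manifold and covariance methods of [7, 13, 17] assume known viewing directions; see [22] for a survey. Sanchez Espinosa, Thiede and Yang [19] study local stability and observability when the law of the poses is given. The moment results of [2, 3] allow unknown poses, for one volume or finitely many.

For directly observed samples, the rate $(\log n/n)^{\beta/d}$ was obtained by Aamari and Levrard [1]. Kim and Zhou [15] showed that the logarithm is necessary for $\beta=2$. Applied to the set of images, these results give the exponent $\beta/(d+3)$ and no 3D information.

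Our proof of Theorem 1 uses the variational scheme of [10] and a smoothing operator as in [5]. The new difficulty is that neighbors in the graph are far apart in pose. Theorems 2 and 3 rest on a rigidity inequality, Proposition 2. The moment matching in Theorem 3 follows Wu and Yang [26].

| Symbol | Description |
|---|---|
| $\mathcal M,\ d,\ d_{\mathcal M}$ | Conformation manifold, its dimension and its distance |
| $(E,d_E)$ | Metric space of lines |
| $G(\theta,\omega)$ | Line of conformation $\theta$ in direction $\omega\in S^2$ |
| $P_Rx$ | Image of the volume $x$ in the pose $R\in SO(3)$ |
| $\omega(R,R')$ | Common direction of two poses |
| $[x]$ | Orbit of $x$ under $O(3)$ |
| $\mathcal L_n,\ \Delta_G$ | Common-line Laplacian and its limit |
| $\mathrm W_1$ | Earthmover's (Wasserstein-1) distance |
| $C,\ c$ | Positive constants that may change from line to line |

## 2 Background: projections and common lines

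A volume is a finite signed measure on $\mathbb R^3$. Its *line* in direction $\omega\in S^2$ is its pushforward under $r\mapsto\langle\omega,r\rangle$. The lines determine the measure, so we regard a volume as a map $x:S^2\to E$ into a space $E$ of one-dimensional signals.

The image in the pose $R\in SO(3)$ is obtained by integrating along the third column of $R$. Identify $S^1$ with the equator of $S^2$. The marginal of the image in direction $e\in S^1$ is the line of the volume in direction $Re$. We therefore identify the image with its Radon transform,
$$P_Rx:S^1\to E,\qquad (P_Rx)(e)=x(Re).$$
Two distinct great circles $RS^1$ and $R'S^1$ meet at two points $\pm\omega(R,R')$. Hence two images of the same volume have a *common line*. For $g\in O(3)$, the volumes $x$ and $x\circ g$ have the same set of images, so only the orbit $[x]$ can be recovered.

We work with the following model. Let $(E,d_E)$ be a metric space with an isometric involution $J$, which represents the reversal of a line. Let $\mathcal M$ be a compact connected smooth Riemannian manifold without boundary, of dimension $d\ge1$. A *family* is a Lipschitz map
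$$G:\mathcal M\times S^2\to E,\qquad G(\theta,-\omega)=JG(\theta,\omega).$$
The particles $z_i=(\theta_i,R_i)$ are i.i.d. with law $\mu=\rho(\theta,R)\,d\theta\,dR$. Here $dR$ is the Haar probability measure, and $\rho$ is continuous and positive. We observe only maps $y_i:S^1\to E$ with
$$\sup_{e\in S^1}d_E\big(y_i(e),G(\theta_i,R_ie)\big)\le\tau.\tag{2}$$
The errors may be chosen adversarially.

## 3 Ingredients, statement of the main theorem, examples

We first define the norms that appear in the limit and the nondegeneracy condition. We then state Theorem 1 and check its hypotheses in two standard models.

### 3.1 Preliminaries from metric geometry

We use Kirchheim's theorem [16]. If $F$ is a Lipschitz map from an open subset of $\mathbb R^k$ to a metric space, then for almost every $a$ there is a seminorm $\mathrm{md}_a$ on $\mathbb R^k$, depending measurably on $a$, such that
$$d_E(F(b),F(b'))=\mathrm{md}_a(b-b')+o(|b-a|+|b'-a|).\tag{3}$$
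Applied to $G$ in charts, this gives a seminorm $\mathrm{md}_{\theta,\omega}$ on $T_\theta\mathcal M\times T_\omega S^2$ for almost every $(\theta,\omega)$. Put
$$N_{\theta,\omega}(s)=\inf_{v\in T_\omega S^2}\mathrm{md}_{\theta,\omega}(s,v),\qquad s\in T_\theta\mathcal M.$$
This measures the change in a line caused by the motion $s$, after discounting whatever a change of direction can imitate. When $E$ is a normed space and $G$ is smooth, $N_{\theta,\omega}(s)=\inf_v\|DG(s,v)\|$.

### 3.2 Separated families

**Definition 1.** Let $\kappa>0$. A line $\ell\in E$ is *$\kappa$-reliable* if
$$d_E\big(G(\theta,\omega),G(\theta',\omega')\big)\ge\kappa\big(d_{\mathcal M}(\theta,\theta')+|\omega-\omega'|\big)\tag{4}$$
for all $(\theta,\omega)$ with $d_E(G(\theta,\omega),\ell)\le\kappa$ and all $(\theta',\omega')$. The family is *$\kappa$-separated* if each of its images contains a $\kappa$-reliable line.

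A *cutoff* is a Lipschitz, $J$-invariant function $\chi:E\to[0,1]$ with two properties. For some $\kappa>0$, it is positive only at $\kappa$-reliable lines. It equals $1$ at some line of each image of the family.

Every separated family has a cutoff, namely $(1-2\operatorname{dist}(\cdot,Z)/\kappa)_+$, where $Z$ is the set of $\kappa$-reliable lines. If $G$ is bi-Lipschitz, which is the generic case, one can take $\chi\equiv1$.

Some nondegeneracy is needed for recovery. If a subunit tumbles uniformly and independently of the rest of a molecule, replacing it by its mirror image leaves the law of the images unchanged.

The common line of two given images may be unreliable. The next lemma links any two poses through a third.

**Lemma 1.** *Let $\chi$ be a cutoff. There is $r_0>0$ such that for each $(\theta,R,R')$ some ball $B\subset SO(3)$ of radius $r_0$ has the following property. If $\tilde R,\tilde R',\tilde R''$ are within $r_0$ of $R$, $R'$ and $B$ respectively, then $\tilde R''S^1$ meets each of $\tilde RS^1$ and $\tilde R'S^1$ at a direction where $\chi(G(\theta,\cdot))>1/2$.*

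*Proof.* Each of $RS^1$ and $R'S^1$ contains an open arc on which $\chi(G(\theta,\cdot))>1/2$. If the circles differ, choose a point of each arc that is not on the other circle, and take the great circle through these points. If they coincide, take any other great circle through a point of the arc. The crossings are transversal, so they persist under small changes of $\theta$ and of the three poses. Compactness of $\mathcal M\times SO(3)^2$ gives a uniform $r_0$. ∎

### 3.3 The common-line Laplacian and the main theorem

**Definition 2.** Given a cutoff $\chi$ and a bandwidth $\sigma$, set
$$W_{ij}=\sup_{e,e'\in S^1}\chi(y_i(e))\,\chi(y_j(e'))\exp\Big(-\frac{d_E(y_i(e),y_j(e'))^2}{\sigma^2}\Big).\tag{5}$$
The *common-line Laplacian* acts on $f\in\mathbb R^n$ by
$$(\mathcal L_nf)(i)=\frac1n\sum_jW_{ij}\big(f(j)-f(i)\big).$$

**Definition 3.** Let $q(\theta)=\int\rho(\theta,R)\,dR$. Writing $\omega=\omega(R,R')$, let
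$$A(\theta)=\iint\rho(\theta,R)\rho(\theta,R')\,\chi(G(\theta,\omega))^2\Big(\frac12\int_{N_{\theta,\omega}(s)\le1}ss^\top ds\Big)dR\,dR',\tag{6}$$
where the integrand is zero if $\chi(G(\theta,\omega))=0$. Define
$$\Delta_Gf=q^{-1}\operatorname{div}(A\nabla f).$$
Precisely, $-\Delta_G$ is the self-adjoint operator in $L^2(q\,d\theta)$ with quadratic form $\mathcal E(f)=\int\langle A\nabla f,\nabla f\rangle\,d\theta$ on $H^1(\mathcal M)$.

We give $\mathbb R^n$ the norm $\|f\|_n^2=\frac1n\sum_if(i)^2$.

**Theorem 1** (Spectral convergence from projections). *Let $G$ be a separated family with cutoff $\chi$. Suppose that*
$$\sigma_n\to0,\qquad n\sigma_n^d/\log n\to\infty,\qquad \tau_n/\sigma_n\to0,$$
*and put $c_n=\Gamma(\frac{d+4}2)\sigma_n^{d+2}$. Let $\lambda^{(n)}_0\le\lambda^{(n)}_1\le\cdots$ and $\lambda_0\le\lambda_1\le\cdots$ be the eigenvalues of $-\mathcal L_n/c_n$ and $-\Delta_G$. Almost surely, the following hold for every $k$ and every choice of images satisfying (2) with $\tau=\tau_n$.*

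1. *$\lambda_k^{(n)}\to\lambda_k$.*
2. *Let $\phi^{(n)}_0,\dots,\phi^{(n)}_k$ be corresponding orthonormal eigenvectors. Every subsequence has a further subsequence along which*
$$\frac1n\sum_{i=1}^n\big|\phi^{(n)}_j(i)-f_j(\theta_i)\big|^2\to0\qquad(0\le j\le k),$$
*where $f_0,\dots,f_k$ are orthonormal in $L^2(q\,d\theta)$ and $-\Delta_Gf_j=\lambda_jf_j$.*

The proof is in Section 4.

*Remark.* By (4), two whole images that agree to order $\sigma$ after in-plane alignment have conformations and viewing planes that agree to order $\sigma$. In a graph that compares whole images, a typical vertex therefore has no neighbor at distance $O(\sigma)$ unless $n\sigma^{d+2}\gtrsim1$. The affinity (5) uses pairs with unrelated viewing directions, which saves the factor $\sigma^{-2}$.

### 3.4 First properties of $\Delta_G$

Where $\chi(G(\theta,\omega))>0$, inequality (4) and the Lipschitz bound give $\kappa|s|\le N_{\theta,\omega}(s)\le C|s|$. Together with Lemma 1, this shows that $A$ is bounded and uniformly positive definite. So $-\Delta_G$ has discrete spectrum, with $0=\lambda_0<\lambda_1$.

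For such operators, the eigenfunctions and the heat kernel are Hölder continuous, and the heat kernel obeys Gaussian bounds [18]. The eigenfunctions therefore span a dense subspace of $C(\mathcal M)$. By compactness, for each $\varepsilon>0$, finitely many of them distinguish all pairs of conformations at distance at least $\varepsilon$.

The inner integral in (6) is the second-moment matrix of [14], formed with the norm $N_{\theta,\omega}$. Thus $A$ is an average of those matrices over common lines.

### 3.5 Examples: atomic molecules and bandlimited volumes

*Atomic molecules, Earthmover's distance.* Fix positive weights $w_1,\dots,w_N$ with sum one. A smooth map $F=(r_1,\dots,r_N):\mathcal M\to(\mathbb R^3)^N$ defines the family
$$G(\theta,\omega)=\sum_{a=1}^Nw_a\,\delta_{\langle\omega,r_a(\theta)\rangle},\qquad d_E=\mathrm W_1.$$
On the real line, $\mathrm W_1$ is the $L^1$ distance between distribution functions, so no transport problem has to be solved.

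*Bandlimited volumes, any norm.* Fix degrees $k_1,\dots,k_m$. Let $\mathcal V$ be the space of maps $S^2\to\mathbb R^m$ whose $j$th coordinate is a homogeneous polynomial of degree $k_j$. This includes the usual model in which the Fourier transform is expanded in finitely many spherical harmonics on finitely many shells. The real parts give even degrees and the imaginary parts give odd degrees. Give $E=\mathbb R^m$ any norm invariant under $J=\operatorname{diag}((-1)^{k_j})$. A smooth map $F:\mathcal M\to\mathcal V$ defines the family $G(\theta,\omega)=F(\theta)(\omega)$.

**Proposition 1.** *Embed $\mathcal M$ smoothly in some $\mathbb R^K$.*

1. *Suppose there are at least $2d+5$ atoms, or at least $2d+5$ odd degrees, respectively. For every smooth $F$ and almost every affine map $L$ on $\mathbb R^K$, the family defined by $F+L$ is bi-Lipschitz.*
2. *Consider an atomic motor with a fixed stator and a rotor turned by an angle $\theta\in S^1$ about a fixed axis, each having at least $13$ atoms. For almost all atom positions the family is separated. It has a cutoff that equals $1$ outside small neighborhoods of the two axial lines.*

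The proof is in Appendix A. In the second case the axial lines are the same for every $\theta$. This is the reason for allowing a cutoff.

*Remark (independence of the resolution).* Spreading each atom over a ball of radius $h$, or binning the images into pixels of size $h$, moves every line by $O(h)$ in $\mathrm W_1$. Theorem 1 is uniform over such perturbations. So, for a given accuracy and confidence, one sample size works for all sufficiently small $h$.

For the Euclidean norm, the distance between volumes with disjoint supports carries no information about their relative position, and the required sample size can diverge as $h\to0$ [27, §1]. This contrast is consistent with the simulations in [14].

## 4 Proof of Theorem 1

We first find the limit of the rescaled affinities and of the energy of a smooth function. We then show that functions of bounded energy are asymptotically independent of the pose. The remaining dependence has size $\sigma$, which is large enough to affect the energy. A parity argument shows that it can only increase the energy. The min-max principle finishes the proof.

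Write $\sigma=\sigma_n$, $\tau=\tau_n$, $\Gamma=\Gamma(\frac{d+4}2)$ and $\Omega=\mathcal M\times SO(3)$. Throughout, $n$ is large. The quadratic form of $-\mathcal L_n/c_n$ is
$$\mathcal E_n(f)=\frac1{2n^2c_n}\sum_{i,j}W_{ij}\big(f(i)-f(j)\big)^2.$$
On tuples $(\theta,R,R',s)$ with $s\in T_\theta\mathcal M$, and with $\omega=\omega(R,R')$, define
$$K=\chi(G(\theta,\omega))^2e^{-N_{\theta,\omega}(s)^2},\qquad dm=\rho(\theta,R)\rho(\theta,R')\,ds\,d\theta\,dR\,dR'.$$
Integrating the identity $e^{-N^2}=\int_0^\infty2te^{-t^2}\mathbb 1(N\le t)\,dt$ against $ss^\top$ gives
$$\mathcal E(f)=\frac1{2\Gamma}\int K\,\langle\nabla f,s\rangle^2\,dm.\tag{7}$$

### 4.1 Step 1: estimate the affinities

Let $w_\sigma(z,z')$ be the affinity (5) of the noise-free images of $z,z'\in\Omega$.

**Lemma 2.**

1. *We have $w_\sigma(z,z')\le e^{-\kappa^2d_{\mathcal M}(\theta,\theta')^2/\sigma^2}$ and*
$$|W_{ij}-w_\sigma(z_i,z_j)|\le C\frac\tau\sigma\, e^{-c\,d_{\mathcal M}(\theta_i,\theta_j)^2/\sigma^2}.$$
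2. *Suppose $\theta_i,\theta_j$ are within $2\sigma$ of $\theta$, and $\chi(G(\theta,\omega))>1/2$ for some $\omega\in R_iS^1\cap R_jS^1$. Then $W_{ij}\ge c$.*
3. *For almost every $(\theta,R,R')$ and every $s$, as $\sigma\to0$,*
$$w_\sigma\big((\theta,R),(\exp_\theta\sigma s,R')\big)\to K(\theta,R,R',s).$$

*Proof.* (1) Fix $e,e'$. Suppose that the product in (5) is nonzero, with or without noise. Then the first noise-free line is within $\tau\le\kappa$ of a reliable line. By (4), the distance $t$ between the two noise-free lines is at least $\kappa\,d_{\mathcal M}(\theta_i,\theta_j)$. Noise changes each cutoff factor by $O(\tau)$. It changes $t$ by at most $2\tau$, and so changes the Gaussian factor by at most $C(\tau/\sigma)e^{-t^2/4\sigma^2}$. Take the supremum over $e,e'$.

(2) Evaluate (5) at the common direction. Both cutoff factors exceed $1/4$, and the two lines are at distance $O(\sigma)$.

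(3) The pair $\pm\omega(R,R')$ is uniformly distributed under $dR\,dR'$. We may therefore assume that the circles are distinct and that (3) holds at $(\theta,\omega)$. Let $t,t'$ be their unit tangents at $\omega$, which form a basis of $T_\omega S^2$. By (3),
$$\sigma^{-1}d_E\big(G(\theta,\exp_\omega\sigma at),\,G(\exp_\theta\sigma s,\exp_\omega\sigma bt')\big)\to\mathrm{md}_{\theta,\omega}(s,bt'-at),$$
locally uniformly in $(a,b)\in\mathbb R^2$. Optimizing over $(a,b)$ gives $\liminf w_\sigma\ge K$.

For the opposite bound, fix $L$. Pairs of lines at distance greater than $L\sigma$ contribute at most $e^{-L^2}$. For any other pair with a nonzero product, (4) shows that the two directions are within $L\sigma/\kappa$ of each other. By transversality, both are then within $O(\sigma)$ of $\omega$, or both are within $O(\sigma)$ of $-\omega$. The two cases give the same values by $J$-invariance. Hence $\limsup w_\sigma\le\max(K,e^{-L^2})$. Let $L\to\infty$. ∎

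### 4.2 Step 2: pass from sums to integrals

Let $H_\sigma$ be measurable functions on $\Omega^2$ with $|H_\sigma|\le Ce^{-c\,d_{\mathcal M}(\theta,\theta')^2/\sigma^2}$. Then, almost surely,
$$\sigma^{-d}\Big(\frac1{n^2}\sum_{i,j}H_\sigma(z_i,z_j)-\iint H_\sigma\,d\mu\,d\mu\Big)\to0.\tag{8}$$
Indeed, the diagonal contributes $O(1/(n\sigma^d))$. The kernel $\sigma^{-d}H_\sigma$ has supremum and variance $O(\sigma^{-d})$. By Hoeffding's representation [12, §5], a U-statistic of order two obeys Bernstein's inequality for $\lfloor n/2\rfloor$ independent terms. A deviation of size $t\le1$ therefore has probability at most $2e^{-ct^2n\sigma^d}$, which is summable.

Let $f$ be smooth on $\mathcal M$, and identify it with the vector $(f(\theta_i))_i$. Apply (8) to $H_\sigma=\sigma^{-2}w_\sigma\cdot(f(\theta)-f(\theta'))^2$ and substitute $\theta'=\exp_\theta\sigma s$. Pairs beyond the injectivity radius are negligible. Lemma 2, dominated convergence and (7) give
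$$\mathcal E_n(f)\to\mathcal E(f).\tag{9}$$
Replacing $w_\sigma$ by $W_{ij}$ costs $O(\tau/\sigma)$ here, by Lemma 2(1) and (8) applied to a Gaussian. This bound is uniform over the perturbations (2).

We fix an event of probability one on which (9) and $\|f\|_n^2\to\int f^2q$ hold for every $f$ in a countable $\mathbb Q$-vector space of smooth functions that is dense in $H^1(\mathcal M)$.

### 4.3 Step 3: transfer the graph to $\Omega$

Choose $b_n\to0$ with $n\sigma^db_n^{d+3}/\log n\to\infty$. Partition $\mathcal M$ into cells of diameter at most $b_n\sigma$ and volume at least $c(b_n\sigma)^d$. Partition $SO(3)$ into cells of diameter at most $b_n$ and measure at least $cb_n^3$. The pose cells may shrink arbitrarily slowly. For this reason the poses do not enter the bandwidth condition.

By Chernoff's bound and the Borel–Cantelli lemma, almost surely every product cell $Q$ contains $(1+o(1))n\mu(Q)$ samples, uniformly in $Q$. Divide each $Q$ into sets of equal $\mu$-measure, one for each of its samples. This defines a map $T:\Omega\to\{1,\dots,n\}$ such that $z$ and $z_{Tz}$ lie in the same cell and $\mu(T^{-1}(i))=(1+o(1))/n$ uniformly.

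For $f\in\mathbb R^n$ and $F=f\circ T$, we obtain $\|F\|_{L^2(\mu)}=(1+o(1))\|f\|_n$ and
$$\mathcal E_n(f)=\frac{1+o(1)}{2c_n}\iint W_{Tz,Tz'}\big(F(z)-F(z')\big)^2\,d\mu\,d\mu.\tag{10}$$

Let $K_n(\theta,R,R',s)=W_{T(\theta,R),\,T(\exp_\theta\sigma s,R')}$. We claim that, almost surely, for every $L$,
$$K_n\to K\quad\text{in }L^1(\{|s|\le L\},m).\tag{11}$$
Let $\tilde K$ be continuous with compact support, and put $\tilde w_\sigma(z,z')=\tilde K(\theta,R,R',\sigma^{-1}\exp_\theta^{-1}\theta')$, extended by zero. Lemma 2 and (8), applied to $|w_\sigma-\tilde w_\sigma|$, give
$$\frac1{n^2\sigma^d}\sum_{i,j}|W_{ij}-\tilde w_\sigma(z_i,z_j)|\to\|K-\tilde K\|_{L^1(m)}.$$
By uniform continuity, $\tilde w_\sigma(z_{Tz},z_{Tz'})-\tilde w_\sigma(z,z')\to0$ uniformly. Hence
$$\limsup_n\int_{|s|\le L}|K_n-\tilde K|\,dm\le\|K-\tilde K\|_{L^1(m)}.$$
Letting $\tilde K\to K$ in $L^1(m)$ along a fixed sequence proves (11). The rest of the argument is deterministic.

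### 4.4 Step 4: remove the dependence on the pose

Let $f_n\in\mathbb R^n$ satisfy $\mathcal E_n(f_n)+\|f_n\|_n^2\le C$, and let $F_n=f_n\circ T$. We claim that
$$\iint_{d_{\mathcal M}(\theta,\theta')\le\sigma}\big(F_n(z)-F_n(z')\big)^2\,d\mu\,d\mu\le C\sigma^{d+2},\tag{12}$$
with no restriction on the two poses.

Given such $z,z'$, take the ball $B$ of Lemma 1 and let $z''\in B(\theta,\sigma)\times B$. By Lemma 2(2), both $W_{Tz,Tz''}$ and $W_{Tz',Tz''}$ are at least $c$. Thus
$$\big(F_n(z)-F_n(z')\big)^2\le CW_{Tz,Tz''}\big(F_n(z)-F_n(z'')\big)^2+CW_{Tz',Tz''}\big(F_n(z')-F_n(z'')\big)^2.$$
Average over these $z''$, which form a set of measure at least $c\sigma^d$, and then integrate over $z,z'$. In each term the unused variable ranges over a set of measure at most $C\sigma^d$. So (10) gives (12).

Let $p(\theta,z')$ be proportional to $(1-d_{\mathcal M}(\theta,\theta')/\sigma)_+$, normalized by $\int p(\theta,z')\,d\mu(z')=1$. Then $p\le C\sigma^{-d}$ and $|\nabla_\theta p|\le C\sigma^{-d-1}$. Define
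$$g_n(\theta)=\int p(\theta,z')F_n(z')\,d\mu(z').$$
For any $R$, the quantities $g_n(\theta)-F_n(\theta,R)$ and $\nabla g_n(\theta)$ are the integrals of $F_n(z')-F_n(\theta,R)$ against $p$ and $\nabla_\theta p$. The Cauchy–Schwarz inequality and (12) therefore give
$$F_n(\theta,R)=g_n(\theta)+\sigma h_n(\theta,R),\qquad \|g_n\|_{H^1(\mathcal M)}+\|h_n\|_{L^2(\mu)}\le C.\tag{13}$$
Along a subsequence, $g_n\rightharpoonup f$ in $H^1(\mathcal M)$ and $h_n\rightharpoonup h$ in $L^2(\mu)$. By Rellich's theorem, $F_n\to f$ in $L^2(\mu)$. The limit $f$ depends only on $\theta$.

### 4.5 Step 5: bound the energy from below

Along this subsequence, set
$$D_n=\sigma^{-1}\big(F_n(\exp_\theta\sigma s,R')-F_n(\theta,R)\big).$$
Let $\Phi_t$ be the geodesic flow on $T\mathcal M$. By (13),
$$D_n=\int_0^1dg_n\big(\Phi_{\sigma t}(\theta,s)\big)\,dt+h_n(\exp_\theta\sigma s,R')-h_n(\theta,R).$$
The flow preserves $|s|$ and the measure $ds\,d\theta$. On $\{|s|\le L\}$, the maps $\Phi_{\sigma t}$ tend uniformly to the identity. So $D_n$ is bounded in $L^2(\{|s|\le L\},m)$, and testing against continuous functions shows that
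$$D_n\rightharpoonup D:=\langle\nabla f,s\rangle+h(\theta,R')-h(\theta,R).$$
Since $0\le K_n\le1$, (11) implies $\sqrt{K_n}D_n\rightharpoonup\sqrt KD$. By (10) and weak lower semicontinuity,
$$\liminf_n\mathcal E_n(f_n)\ge\frac1{2\Gamma}\int_{|s|\le L}KD^2\,dm.$$
Now $K$ is even in $s$, the term $\langle\nabla f,s\rangle$ is odd in $s$, and $h(\theta,R')-h(\theta,R)$ does not depend on $s$. The cross term in $D^2$ therefore integrates to zero. Dropping the square of the $h$-term and letting $L\to\infty$, we obtain from (7)
$$\liminf_n\mathcal E_n(f_n)\ge\mathcal E(f).\tag{14}$$

### 4.6 Step 6: apply the min-max principle

By (9) and polarization, both quadratic forms converge on the span of any finitely many of our smooth test functions. These functions are dense in $H^1(\mathcal M)$, so the min-max principle gives $\limsup_n\lambda^{(n)}_j\le\lambda_j$ for every $j$.

Steps 4 and 5 now apply to the eigenvectors. Every subsequence has a further subsequence along which $\phi^{(n)}_j\circ T\to f_j$ in $L^2(\mu)$ for all $j\le k$. The $f_j$ are orthonormal, and
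$$\mathcal E(f_j)\le\liminf_n\lambda^{(n)}_j\le\limsup_n\lambda^{(n)}_j\le\lambda_j.$$
Suppose that $f_0,\dots,f_{j-1}$ are eigenfunctions for $\lambda_0,\dots,\lambda_{j-1}$. Orthogonality forces $\mathcal E(f_j)\ge\lambda_j$, with equality only if $f_j$ is an eigenfunction for $\lambda_j$. By induction, equality holds throughout. The initial subsequence was arbitrary, so part 1 follows.

Finally, $f_j$ is continuous, so $f_j(\theta_{Tz})-f_j(\theta)\to0$ uniformly. Convergence in $L^2(\mu)$ therefore gives part 2. ∎

## 5 Application: recovering volumetric shape spaces

We now recover the 3D structures. We use the bandlimited space $\mathcal V$ of Section 3.5 with the $L^2(S^2)$ norm, and the space $\mathcal U$ of its images with the $L^2(S^1)$ norm. Both are finite-dimensional, and both norms are written $|\cdot|$.

A family is now a submanifold $\mathcal M\subset\mathcal V$, with $G(x,\omega)=x(\omega)$. In Definition 1 we use the Euclidean norm on $E$ and the distance $|x-x'|$ on $\mathcal M$. Write
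$$\Sigma=\{x\circ g:x\in\mathcal M,\ g\in O(3)\},\qquad I=\{P_Rx:x\in\mathcal M,\ R\in SO(3)\}$$
for the sets of rotated volumes and of images. Orbits are compared by $\operatorname{dist}([x],[x'])=\min_g|x-x'\circ g|$.

### 5.1 Statements

Fix an integer $\beta\ge2$ and $\kappa\in(0,1)$. Let $\mathfrak M$ be the class of compact connected $d$-dimensional submanifolds without boundary $\mathcal M\subset\{|x|\le1/\kappa\}$ that are $\kappa$-separated and satisfy the following chart condition.

> For each $x\in\mathcal M$ there is a map from the $\kappa$-ball of $T_x\mathcal M$ to $(T_x\mathcal M)^\perp$, of $C^\beta$ norm at most $1/\kappa$, whose graph, translated to $x$, lies in $\mathcal M$ and contains $\mathcal M\cap B(x,\kappa)$.

Constants in this section depend only on $\mathcal V,d,\beta,\kappa$. For the lower bounds we assume that $\mathcal V$ has at least $2d+5$ odd degrees and that $\kappa$ is sufficiently small.

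Given $y_1,\dots,y_n\in\mathcal U$, a *fit* consists of a manifold $\hat{\mathcal M}\in\mathfrak M$, volumes $\hat x_i\in\hat{\mathcal M}$ and poses $\hat R_i$ such that $|P_{\hat R_i}\hat x_i-y_i|\le\tau$ for all $i$. We write $\hat\Sigma$ and $\hat I$ for the sets associated with $\hat{\mathcal M}$.

**Theorem 2** (Optimal reconstruction from one projection per particle). *Let $\mathcal M\in\mathfrak M$ and $n\ge2$. Let $(x_i,R_i)$ be i.i.d. with density at least $\kappa$ on $\mathcal M\times SO(3)$, and suppose $|y_i-P_{R_i}x_i|\le\tau\le1$. Put*
$$\varepsilon_n=(\log n/n)^{\beta/d}+\tau.$$

1. *With probability at least $1-1/n$, every fit satisfies*
$$\max_{i\le n}\operatorname{dist}([\hat x_i],[x_i])+d_H(\hat\Sigma,\Sigma)\le C\varepsilon_n,$$
*where $d_H$ is the Hausdorff distance.*
2. *For large $n$ and any estimator of $\Sigma$, some instance of this model has Hausdorff error at least $c\varepsilon_n$ with probability at least $1/3$. This remains true for estimators that are given the poses and the volumes $x_i$, the latter up to an error $\tau$.*

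A fit always exists, because the truth is one.

To compute (1) for a general norm, one needs a convention for orienting the volumes, such as holding a stator fixed. An *alignment rule* is an $O(3)$-invariant Lipschitz map from a neighborhood of $\Sigma$ to $\mathcal V$ that fixes $\mathcal M$ pointwise.

**Corollary.** *Fix any norm on $\mathcal V$ and an alignment rule. Let $\Lambda(\sigma)$ be the positive semidefinite graph Laplacian with weights (1). Let $\hat\Lambda(\sigma)$ be the same matrix for the aligned volumes of a fit. There is a constant $C'$, depending also on the norm and the rule, such that on the event of Theorem 2(1), if $\sigma\le1$ and $\zeta=C'\varepsilon_n/\sigma\le1/2$, then*
$$e^{-2\zeta}\Lambda\big(\sigma/\sqrt{1+\zeta}\big)\preceq\hat\Lambda(\sigma)\preceq e^{\zeta}\Lambda\big(\sigma/\sqrt{1-\zeta}\big).$$

*Proof.* Let $t$ and $\hat t$ be a true and a reconstructed distance, divided by $\sigma$. Theorem 2 gives $|t-\hat t|\le\zeta$. Since $2t\le1+t^2$,
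$$(1-\zeta)t^2-\zeta\le\hat t^{\,2}\le(1+\zeta)t^2+2\zeta.$$
A graph Laplacian is monotone in its weights, which gives the claim. ∎

Thus eigenvalue estimates for the volumetric Laplacians of [14] carry over to projection data, with an additional relative error $O(\varepsilon_n/\sigma)$.

When the noise is large, the natural target is the distribution of conformations. Let $\mu$ be any law of $(x,R)$ under which $x$ lies in some $\mathcal M\in\mathfrak M$ and $R$ has conditional density at least $\kappa$ given $x$. Write $[\mu]$ for the law of $[x]$. We observe
$$y_i=P_{R_i}x_i+\gamma Z_i,$$
where the $Z_i$ are independent standard Gaussians in $\mathcal U$ and $\gamma$ is known. Let $n^*(\varepsilon,\gamma)$ be the least $n$ for which some estimator of $[\mu]$ has expected $\mathrm W_1$ error at most $\varepsilon$ for all such $\mu$.

**Theorem 3** (Arbitrary noise level). *For all $\gamma\ge1$ and $\varepsilon\le c$,*
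$$(\gamma^2/\varepsilon)^{c/\varepsilon}\le n^*(\varepsilon,\gamma)\le(\gamma^2/\varepsilon)^{C/\varepsilon}.$$
*The same bounds hold if the noisy volumes $x_i+\gamma Z_i$, with $Z_i$ standard Gaussian in $\mathcal V$, are observed instead.*

We prove Theorem 2(1) below. Theorem 2(2) and Theorem 3 are proved in Appendices B and C.

### 5.2 Rigidity

**Lemma 3.** *Let $\mathcal M\in\mathfrak M$ and $x,x'\in\mathcal M$.*

1. *$|x-x'|+|R-R'|\le C|P_Rx-P_{R'}x'|$ for all $R,R'\in SO(3)$.*
2. *$|x-x'|+|g-g'|\le C|x\circ g-x'\circ g'|$ for all $g,g'\in O(3)$.*
3. *For $v\in\Sigma$ and $S,R'\in SO(3)$, there is $v'\in[x']$ with $P_Sv'=P_{R'}x'$ and $|v'-v|\le C|P_Sv-P_{R'}x'|$.*

*Proof.* The volumes in $\mathcal M$ are uniformly Lipschitz on $S^2$. So (4) applies at $(x,\omega)$ for all $\omega$ in a cap of fixed radius centered on $RS^1$. Applying it at two directions of that circle, a fixed angle apart, proves (1). Applying it at three uniformly independent directions of the cap proves (2).

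For (3), write $v=x\circ g$ with $x\in\mathcal M$, and let $R\in SO(3)$ agree with $gS$ on $S^1$. Then $P_Sv=P_Rx$. Take $v'=x'\circ(R'R^{-1}g)$ and use (1). ∎

By part 2 and the inverse function theorem, $\Sigma$ is a submanifold of dimension $d+3$. It satisfies the chart condition with a smaller constant that is uniform over $\mathfrak M$.

The next inequality says that a volume whose images are close to images of the family is itself close to a single member of the family.

**Proposition 2.** *For every $\mathcal M\in\mathfrak M$ and every $v\in\mathcal V$,*
$$\operatorname{dist}(v,\Sigma)\le C\int_{SO(3)}\operatorname{dist}(P_Sv,I)\,dS.$$

*Proof.* Call the integral $\bar\delta$. Its integrand depends only on the circle $SS^1$, and we write it as $\delta(\omega,\omega')$ when that circle passes through $\omega$ and $\omega'$. The mean of $\delta(\omega,\omega')$ over $S^2\times S^2$ is $\bar\delta$.

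Since $v\mapsto\int|P_Sv|\,dS$ is a norm, $|v|\le C(1+\bar\delta)$. The claim is therefore trivial unless $\bar\delta$ is below a small constant, which we now assume. In particular, $v$ is $C$-Lipschitz on $S^2$.

*Matching lines.* Some image of $v$ is within $\bar\delta$ of $I$, so some line of $v$ is within $C\bar\delta\le\kappa/4$ of a reliable line $\ell$ of the family. Hence $|v(\omega)-\ell|\le\kappa/2$ on a small cap $B$ of fixed radius. For $\omega\in B$, choose $(x_\omega,\psi_\omega)\in\mathcal M\times S^2$ minimizing $|v(\omega)-x_\omega(\psi_\omega)|$. The minimum is at most $\kappa/2$, so (4) applies at $(x_\omega,\psi_\omega)$.

Let $\omega\ne\omega'$ lie in $B$. By the definition of $\delta$, there are $x\in\mathcal M$ and a rotation $Q$ such that
$$|v(\omega)-x(Q\omega)|+|v(\omega')-x(Q\omega')|\le C\delta(\omega,\omega').$$
Minimality and (4) give $|x_\omega-x|+|\psi_\omega-Q\omega|\le C\delta(\omega,\omega')$, and the same holds at $\omega'$. Eliminating $x$ and $Q$, we find
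$$|v(\omega)-x_\omega(\psi_\omega)|+|x_\omega-x_{\omega'}|+\big|\langle\psi_\omega,\psi_{\omega'}\rangle-\langle\omega,\omega'\rangle\big|\le C\delta(\omega,\omega').\tag{15}$$

*Finding one orthogonal map.* Choose caps $B_1,B_2,B_3\subset B$ of fixed radius such that $|\det(\omega_1,\omega_2,\omega_3)|\ge c$ whenever $\omega_j\in B_j$. By averaging, there are $\omega_j\in B_j$ with
$$\sum_{j<l}\delta(\omega_j,\omega_l)+\sum_j\int_B\delta(\omega,\omega_j)\,d\omega\le C\bar\delta.\tag{16}$$
Let $L$ be the linear map with $L\omega_j=\psi_{\omega_j}$. By (15), $|L^\top L-\mathrm{Id}|\le C\bar\delta$. The orthogonal factor $g$ in its polar decomposition therefore satisfies $|g-L|\le C\bar\delta$.

Applying (15) to the pairs $(\omega,\omega_j)$ controls the inner product of $\psi_\omega-g\omega$ with each $g\omega_j$. Hence
$$|\psi_\omega-g\omega|+|x_\omega-x_{\omega_1}|\le C\bar\delta+C\sum_j\delta(\omega,\omega_j).$$
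By (15), the same bound holds for $|v(\omega)-x_{\omega_1}(g\omega)|$. Integrating and using (16),
$$\int_B|v(\omega)-x_{\omega_1}(g\omega)|\,d\omega\le C\bar\delta.$$
A polynomial that vanishes on a cap vanishes on $S^2$, so the $L^1(B)$ norm is a norm on $\mathcal V$. By rotation invariance, its equivalence constants depend only on the radius of $B$. Thus $|v-x_{\omega_1}\circ g|\le C\bar\delta$. ∎

### 5.3 Proof of Theorem 2(1)

Proposition 2 requires all poses of one volume, whereas each volume is observed in one pose. We show that moving from one pose to a nearby one costs only a small fraction of the error being estimated. That cost can then be absorbed.

*Step 1: a coarse bound.* Let $\eta>0$ be a small constant, to be fixed in Step 3. Until then, $C$ does not depend on $\eta$. Put $r=(C_\eta\log n/n)^{1/d}$. If $C_\eta$ is large, a union bound over a net shows that, with probability at least $1-1/n$, every $(x,S)\in\mathcal M\times SO(3)$ has a sample with
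$$|x_i-x|\le\eta r,\qquad|R_i-S|\le\eta.\tag{17}$$
We may assume $r,\tau\le\eta$, since otherwise the conclusion follows from boundedness.

Fix a fit and let
$$a=\max_{x\in\mathcal M}\operatorname{dist}(x,\hat\Sigma).$$
Each $P_{R_i}x_i$ is within $2\tau$ of $\hat I$. By (17), every image of $\mathcal M$ is within $C\eta$ of $\hat I$. Proposition 2, applied to $\hat{\mathcal M}$, gives $a\le C\eta$.

Let $x$ attain the maximum. The same proposition gives a pose $S$ with
$$a\le C\operatorname{dist}(P_Sx,\hat I).\tag{18}$$
Choose $i$ as in (17) for this pair $(x,S)$.

*Step 2: the displacement varies slowly.* Let $v\in\hat\Sigma$ be nearest to $x$. Near $v$, the manifold $\hat\Sigma$ is the graph of a map $\varphi$ over $T=T_v\hat\Sigma$. For $y$ in a ball of fixed radius about $v$, put
$$\pi(y)=v+(y-v)_T+\varphi\big((y-v)_T\big),\qquad h(y)=y-\pi(y),$$
where the subscript denotes orthogonal projection onto $T$. Then $\pi(y)\in\hat\Sigma$ and $\pi(x)=v$. The map $h$ is Lipschitz and vanishes on $\hat\Sigma$, so $|h(y)|\le C\operatorname{dist}(y,\hat\Sigma)$.

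In a chart of $\mathcal M$ at $x$, the function $h$ therefore has supremum at most $Ca$ and $C^\beta$ norm at most $C$. The interpolation inequality
$$\sup|\nabla h|\le C\big(r^{-1}\sup|h|+r^{\beta-1}\sup|\nabla^\beta h|\big)\tag{19}$$
and (17) give
$$|h(x_i)-h(x)|\le C\eta(a+r^\beta).\tag{20}$$

*Step 3: move the fit from $(x_i,R_i)$ to $(x,S)$.* Apply Lemma 3(3) to $\hat{\mathcal M}$ and the point $\pi(x_i)$. It gives $v'\in\hat\Sigma$ with $P_{R_i}v'=P_{\hat R_i}\hat x_i$ such that $\xi=v'-\pi(x_i)$ satisfies $|\xi|\le C(a+\tau)$. Since $h(x_i)-\xi=x_i-v'$,
$$|P_{R_i}(h(x_i)-\xi)|\le2\tau.\tag{21}$$

The points $\pi(x_i)$ and $v'$ lie on the graph of $\varphi$ within $C\eta$ of $v$, where its slope is at most $C\eta$. Thus $|\xi-\xi_T|\le C\eta|\xi|$ and $|\varphi(\xi_T)|\le C\eta|\xi|$. It follows that
$$\operatorname{dist}(v+\xi,\hat\Sigma)\le C\eta|\xi|.$$
We have $x=(v+\xi)+(h(x)-\xi)$, and $\|P_S-P_{R_i}\|\le C\eta$ in operator norm. Combining these facts with (20) and (21),
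$$\operatorname{dist}(P_Sx,\hat I)\le|P_S(h(x)-\xi)|+C\eta|\xi|\le2\tau+C\eta(a+\tau+r^\beta).$$
Insert this in (18), and fix $\eta$ so small that the term containing $a$ is absorbed. We obtain $a\le C(\tau+r^\beta)\le C\varepsilon_n$.

*Step 4: the individual volumes.* For any $j$, take $v_j\in\hat\Sigma$ within $a$ of $x_j$. Then $|P_{R_j}v_j-P_{\hat R_j}\hat x_j|\le C(a+\tau)$. By Lemma 3(3), the orbit $[\hat x_j]$ passes within $C(a+\tau)$ of $v_j$, and hence of $x_j$.

*Step 5: the Hausdorff distance.* By invariance, all of $\Sigma$ lies within $a$ of $\hat\Sigma$. Since $a\le C\eta$ is small, the nearest-point projection $\Pi:\Sigma\to\hat\Sigma$ is well defined and $C^1$.

Repeat Step 2 at any $y\in\Sigma$, using a chart of $\Sigma$. Inequality (19), with second derivatives and scale $\sqrt a$, shows that a unit vector of $T_y\Sigma$ has component at most $C\sqrt a<1$ normal to $\hat\Sigma$ at $\Pi(y)$. The two manifolds have the same dimension, so $\Pi$ is a local diffeomorphism.

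Its image is therefore open, closed and $O(3)$-invariant. Since $\hat{\mathcal M}$ is connected, the image is all of $\hat\Sigma$. Hence $d_H(\hat\Sigma,\Sigma)\le a$. ∎

## 6 Conclusion

For separated families, one projection per particle in an unknown pose supports spectral manifold learning in any metric on lines, with a bandwidth condition governed by the number of conformational degrees of freedom alone. In the bandlimited model it also gives the minimax rates available from 3D volumes, up to constants in Theorem 2 and up to constants in the exponent in Theorem 3. Several questions remain.

- **Computation.** The affinity (5) is explicit, but we do not claim that the estimators in Theorems 2 and 3 are efficient. Can local refinement of the common-line embedding attain the rate of Theorem 2?
- **Noise in the graph.** Theorem 1 requires $\tau=o(\sigma)$, which raw micrographs do not satisfy. Which denoising procedures preserve its limit?
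- **Bandlimit.** The constants in Section 5 depend on $\mathcal V$. What is their optimal growth with the resolution?
- **Imaging model.** We have not treated unknown shifts or contrast transfer functions that vary between images.

## Appendix A: Proof of Proposition 1

We use a standard dimension count [20]. Consider affine systems of equations in a finite-dimensional parameter, depending smoothly on a point of a manifold $Y$. If every system has rank greater than $\dim Y$, then almost every parameter solves none of them. To see this, keep $\dim Y+1$ independent equations locally on $Y$. Their solutions form a manifold of dimension less than that of the parameter space, so its projection is a null set.

*Bandlimited volumes.* On $S^2$, the homogeneous polynomials of any odd degree include the linear functions. Hence, for $(\theta,\omega)\ne(\theta',\omega')$, the odd coordinates of $G(\theta,\omega)-G(\theta',\omega')$ depend surjectively on $L$. The same holds for the odd coordinates of $DG(s,v)$ when $(s,v)$ is a unit tangent vector. Pairs of points have dimension $2d+4$, and unit tangent vectors have dimension $2d+3$. So for almost every $L$, the map $G$ is an injective immersion of a compact manifold, and therefore bi-Lipschitz.

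*Atomic molecules.* Put $t_a=\langle\omega,r_a(\theta)\rangle$. Moving each atom to its counterpart shows that $G$ is Lipschitz. The first $2N$ moments determine a measure with at most $N$ atoms, and they are Lipschitz with respect to $\mathrm W_1$ on measures of bounded support. It suffices to show that these moments define an injective immersion of $\mathcal M\times S^2$.

If injectivity fails, then $t_a=t'_{\pi(a)}$ for all $a$, for some map $\pi$ of $\{1,\dots,N\}$ to itself. There are two cases.

- If $\theta\ne\theta'$ or $\omega'\ne\pm\omega$, then $(t,t')$ depends surjectively on $L$. The rank is $N>2d+4$.
- If $(\theta',\omega')=(\theta,-\omega)$, the equations are $t_a+t_{\pi(a)}=0$. Every atom occurs, and each equation involves at most two atoms. The rank is at least $N/2>d+2$.

Suppose next that the derivative of the moments vanishes along a unit tangent vector, with atom velocities $\dot t_a$. By polynomial interpolation, the sum of $w_a\dot t_a$ over each group of coinciding $t_a$ is zero. Together with the coincidences, this gives $N$ independent equations in $(t,\dot t)$. The pair $(t,\dot t)$ depends surjectively on $L$, and $N>2d+3$.

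There are finitely many maps $\pi$ and finitely many groupings, so part 1 follows.

*The motor.* The parameters are now the atom positions $r_a$ at $\theta=0$. We have $t_a=\langle\alpha_a,r_a\rangle$, where $\alpha_a=\omega$ on the stator and $\alpha_a=g_\theta^{-1}\omega$ on the rotor, and $g_\theta$ is the rotation by $\theta$. Let $\omega$ be off the axis.

If $(\theta',\omega')\ne(\theta,\omega)$, then $\alpha_a\ne\alpha'_a$ on all of the stator or on all of the rotor. Each atom of that part occurs nontrivially in its equation $t_a=t'_{\pi(a)}$, which involves at most two atoms. So the rank is at least $7$, while pairs of points have dimension $6$.

Similarly, along a unit tangent vector, $\dot\alpha_a\ne0$ on all of one part. If the derivative of the moments vanishes, each atom of that part satisfies either a coincidence $t_a=t_b$ or the equation $\langle\dot\alpha_a,r_a\rangle=0$. The rank is again at least $7>5$.

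By compactness, (4) holds uniformly for lines at any fixed positive distance from the two axial lines. Every great circle contains a direction perpendicular to the axis, and the lines in such directions stay a fixed distance from the axial ones. A suitable function of the distance to the two axial lines is therefore a cutoff. ∎

## Appendix B: Proof of Theorem 2(2)

By Proposition 1, there is a smooth compact connected $d$-manifold $\mathcal M_0\subset\mathcal V$ whose family is bi-Lipschitz. This property persists under $C^1$-small perturbations. So, for small $\kappa$, all $C^\beta$-small perturbations of $\mathcal M_0$ lie in $\mathfrak M$. On each we use the pushforward of the uniform law on $\mathcal M_0$, with independent Haar poses. Let $\Sigma_0$ be the set of rotated volumes of $\mathcal M_0$.

Let $r^d=c_0\log n/n$. Choose $\asymp r^{-d}$ disjoint balls $B(p_j,r)$ with $p_j\in\mathcal M_0$, and unit vectors $\nu_j$ normal to $\Sigma_0$ at $p_j$. Let $\psi:\mathcal V\to[0,1]$ be smooth and supported in the unit ball, with $\psi(0)=1$. For independent fair bits $b_j$ and a small constant $c_1$, perturb $\mathcal M_0$ by
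$$x\mapsto x+c_1r^\beta\sum_jb_j\,\psi\big((x-p_j)/r\big)\nu_j.$$

Changing one bit changes $\Sigma$ by at least $c_1r^\beta$ in Hausdorff distance. Indeed, the point $p_j+c_1r^\beta\nu_j$ is at distance $c_1r^\beta$ from $\Sigma_0$. By Lemma 3(2), it is at distance at least $cr$ from the orbits of all the other bumps.

For small $c_0$, each ball contains none of the unperturbed samples with probability at least $n^{-1/2}$. There are $\asymp n/\log n$ balls, and these events are pairwise negatively correlated. By Chebyshev's inequality, some ball is empty with probability tending to one.

Condition on the unperturbed samples, the poses, and all bits except that of the first empty ball. The data do not depend on the remaining bit. So any estimator errs by at least $c_1r^\beta/2$ with probability at least $1/2-o(1)$.

For the term $\tau$, compare $\mathcal M_0$ with its translate by $c\tau\nu_1$. The corresponding sets $\Sigma$ are at least $c\tau$ apart. For small $c$, admissible errors make the two data sets identical, whether they consist of images or of volumes. ∎

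## Appendix C: Proof of Theorem 3

*Stability.* Let $\mathcal P$ be the set of laws $\nu$ of $(v,S)$ on $\{|v|\le1/\kappa\}\times SO(3)$ such that $\nu\ge\kappa\,\nu_1\otimes dS$, where $\nu_1$ is the first marginal. This set is convex and weakly compact, and it contains $\mu$. Let $P\nu$ denote the law of $P_Sv$. We claim that
$$\mathrm W_1([\mu],[\nu])\le C\,\mathrm W_1(P\mu,P\nu)\qquad\text{for all }\nu\in\mathcal P.\tag{22}$$
Couple $(x,R)\sim\mu$ and $(v,S)\sim\nu$ so that $\mathbb E|P_Rx-P_Sv|=\mathrm W_1(P\mu,P\nu)$. By Proposition 2 and the definition of $\mathcal P$,
$$\mathbb E\operatorname{dist}(v,\Sigma)\le C\,\mathbb E\operatorname{dist}(P_Sv,I)\le C\,\mathbb E|P_Rx-P_Sv|.$$
Lemma 3(3), applied at the point of $\Sigma$ nearest to $v$, gives
$$\operatorname{dist}([x],[v])\le C\operatorname{dist}(v,\Sigma)+C|P_Rx-P_Sv|.$$
Taking expectations proves (22).

*Upper bound.* Fix orthonormal coordinates on $\mathcal U$. For a multi-index $\alpha$, let $H_\alpha(y)=\mathbb E(y+\mathrm i\gamma Z')^\alpha$, where $Z'$ is an independent standard Gaussian. Then $\mathbb EH_\alpha(u+\gamma Z)=u^\alpha$. For bounded $u$ and $|\alpha|\le k$, Jensen's inequality gives
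$$\mathbb EH_\alpha(u+\gamma Z)^2\le\mathbb E\big(|u|+\gamma|Z|+\gamma|Z'|\big)^{2|\alpha|}\le(C\gamma^2k)^k.$$
Choose $\hat\nu\in\mathcal P$ to minimize
$$\max_{|\alpha|\le k}\Big|\int u^\alpha\,d(P\hat\nu)(u)-\frac1n\sum_iH_\alpha(y_i)\Big|.$$
Since $\mu\in\mathcal P$, the largest difference between these moments of $P\hat\nu$ and of $P\mu$ has expectation at most $(C\gamma^2k)^{k/2}n^{-1/2}$.

By Jackson's theorem, a $1$-Lipschitz function that vanishes at the origin is within $C/k$ of a polynomial of degree at most $k$, on a fixed cube containing both supports. This polynomial is bounded on the cube. Expanding it in Chebyshev polynomials shows that its monomial coefficients have absolute sum at most $C^k$. Kantorovich duality and (22) now give
$$\mathbb E\,\mathrm W_1([\hat\nu],[\mu])\le C/k+(C\gamma^2k)^{k/2}n^{-1/2}.$$
Take $k=\lceil2C/\varepsilon\rceil$. When volumes are observed, the same argument applies in $\mathcal V$, without (22).

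*Lower bound.* Flatten the manifold $\mathcal M_0$ of Appendix B near one point. This is a smooth, $C^1$-small change, so for small $\kappa$ the result lies in $\mathfrak M$. It contains a segment $\{x_0+tv:|t|\le1\}$ with $0<|v|\le1$ and $|P_Rv|\le1$ for all $R$. Use independent Haar poses.

Let $t=\cos\varphi$, where $\varphi$ is uniform either on the even or on the odd multiples of $\pi/(k+1)$ modulo $2\pi$. Both rules integrate trigonometric polynomials of degree at most $k$ exactly. So the two laws of $t$ have the same first $k$ moments.

For large $k$, a fixed fraction of the mass of each law lies at distance at least $c/k$ from the support of the other. By Lemma 3(2), the two laws $[\mu]$ are at least $c/k$ apart in $\mathrm W_1$.

Reveal the poses. In both the image model and the volume model, a sufficient statistic for one sample is then $bt+Z$, where $b\in[0,1/\gamma]$ is known and $Z$ is a standard normal variable. The Hermite expansion and the Cauchy–Schwarz inequality bound the total variation distance between its two laws by
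$$\Big(\sum_{l>k}\frac{4b^{2l}}{l!}\Big)^{1/2}\le\Big(\frac C{\gamma^2k}\Big)^{k/2}.$$
If $n\le(c\gamma^2k)^{k/2}$, the two laws of the whole sample are therefore within $1/2$ in total variation. By Le Cam's two-point argument, every estimator has expected error at least $c/k$ under one of them. Take $k=\lfloor c/(2\varepsilon)\rfloor$. ∎
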